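# Unlabeled Data Can Degrade Correctly Specified Classifiers: Error Exponents and a Trichotomy for Bayesian Network Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unlabeled data are generally held to improve a maximum likelihood classifier when the model is correct and the sample is large. We show that this fails for discrete Bayesian network classifiers. Their expected error approaches the Bayes error exponentially fast, and unlabeled data can lower the exponent. For two classes, any finite feature alphabets and any fixed proportion of unlabeled data, we determine the order of the worst-case loss for every structure. If the structure is Markov equivalent to a diagnostic one, the exponent never changes. Every other structure suffers a loss for some correctly specified distribution. The loss is a bounded factor if a single table contains the class and its whole Markov blanket. Otherwise the worst factor has order $\log(1/\eta)$, where $\eta$ is a lower bound on the true table entries. This last case includes Naive Bayes with two or more features and TAN with three or more. Finally, we give a modified likelihood whose exponent is never below the supervised one, and is strictly above it under identifiability.

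**Keywords**

Semi-supervised learning, Bayesian network classifiers, unlabeled data, maximum likelihood, large deviations, Markov blanket.

## I. Introduction

Cohen, Cozman, Sebe, Cirelo and Huang [1] divide semi-supervised learning into two situations. With an incorrect model, unlabeled data can add bias and increase the classification error. With a correct model, they reduce variance and hence, asymptotically, the error. Later work has refined the first half of this account [2], [3]. The second half rests on Fisher information [4], [5], [6], and it is commonly taken as settled [2]; see also the survey [7]. Monotonicity in the amount of data has recently been proved for some correctly specified Gaussian and Gamma models under logarithmic loss [8].

In [1], the step from variance to error is a Taylor expansion of the classification error around the true parameter. The theory is then applied to Bayesian networks with discrete features. For these networks the error is constant near the true parameter, barring ties, so all its derivatives vanish. The expected excess error comes entirely from rare training sets, whose probability the variance does not determine. We therefore ask: *when a discrete Bayesian network is correct, do unlabeled data improve the exponential rate at which the Bayes error is approached?*

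They can make it worse, and the graph determines by how much. The effect occurs for the global maximum of the likelihood, at identifiable interior parameters, and for all sufficiently large samples.

Exponential rates are classical in two cases. Glick [9] treated the supervised unrestricted multinomial classifier, and Castelli and Cover [10] treated identifiable mixtures with infinitely many unlabeled samples. It is also known that unlabeled data carry no information about the classifier in diagnostic models [11], [12]. Outside classification, maximum likelihood need not be optimal for large deviations in curved families [13], and the generalized likelihood ratio test need not be optimal either [14]. Those two results compare likelihood with other procedures on the same data. We compare it with itself on less data. To our knowledge, neither the loss of exponent nor its dependence on the structure has been established before.

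Section II defines the exponents and gives an example. Section III proves the trichotomy. Section IV gives two ways to benefit from the unlabeled data, and Section V concludes.

## II. Error exponents with labeled and unlabeled training data

The class $C$ takes values in $\{0,1\}$. Each feature in $X=(X_1,\dots,X_d)$ has a finite alphabet with at least two values. We fix a structure $S$ on $(C,X)$ and a topological order. Let $k$ be the number of children of $C$. Let $B$ be its Markov blanket, which consists of its parents, its children, and their other parents.

The parameter $\theta$ lists all conditional probability tables, with zeros allowed, and $q_\theta$ is the joint distribution. In the table of a node $V$, a *row* is an event $\{\mathrm{Pa}(V)=a\}$ and a *cell* is an event $\{V=v,\mathrm{Pa}(V)=a\}$. The *entry* of that cell is $\theta(v|a)$.

The tables of $C$ and its children are the *class tables*. Let $g_\theta(c,x)$ be the product of their $k+1$ entries at $(c,x)$. As functions of $c$, both $q_\theta(c,x)$ and $q_\theta(c,x_B)$ are multiples of $g_\theta(c,x)$. The plug-in classifier chooses the class with the larger $g_\theta(c,x)$. Ties may be broken in any way.

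The model is correct throughout: the data come from $p=q_{\theta_\top}$. We always assume that $p$ is *regular*, meaning that $\theta_\top$ has positive entries and no ties. Write $c^*(x)$ for the Bayes class. We call $\theta$ *wrong* if
$$g_\theta(c^*(x),x)\le g_\theta(1-c^*(x),x)\quad\text{for some }x,$$
and *strictly wrong* if the inequality is strict for some $x$.

There are $n$ labeled and $\lfloor rn\rfloor$ unlabeled samples, all independent. The proportion is thus fixed, as in the LU-graphs of [1]. Let $z=(P,Q)$ be the two empirical distributions. Apart from rounding, maximizing the log-likelihood $L(\theta)$ means minimizing $D_r(z,q_\theta)$, where
$$D_r(z,q)=\mathrm{KL}(P\|q)+r\,\mathrm{KL}(Q\|q_X).$$
For $r=0$ the second term is omitted, and we call the minimizers the *fits* of $P$. Their entries are $P(\text{cell})/P(\text{row})$ on rows of positive mass and are arbitrary elsewhere.

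We allow any estimator $\hat\theta$ whose log-likelihood is within $o(n)$ of the maximum, uniformly in the data. This includes maximum a-posteriori estimation with fixed pseudo-counts. With $\mathbf e$ the classification error and $\mathbf e_{\rm B}$ the Bayes error, the *exponent* is
$$I_r(p)=\liminf_{n\to\infty}-\frac1n\log\big(E[\mathbf e(\hat\theta)]-\mathbf e_{\rm B}\big).\tag{1}$$
It is measured per labeled sample. So $I_r$ and $I_0$ describe the same labeled set, with and without the unlabeled one.

We will often use the following consequence of the log-sum inequality. For any two distributions and any event $E$,
$$\mathrm{KL}(P\|q)\ge P(E)\log\frac{P(E)}{q(E)}-P(E)+q(E).\tag{2}$$
In particular, $\mathrm{KL}(P\|q)\ge q(E)/7$ unless $P(E)$ is within a factor 2 of $q(E)$.

### A. General bounds

Let $z$ range over all pairs of distributions, and set
$$I_r^-=\min\{D_r(z,p):\text{some minimizer for }z\text{ is wrong}\},$$
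$$I_r^+=\inf\{D_r(z,p):\text{every minimizer for }z\text{ is strictly wrong}\}.$$

**Lemma 1:** The lower and upper limits of the sequence in (1) lie in $[I_r^-,I_r^+]$. Moreover, $I_0^-=I_0^+=I_0$.

*Proof.* The expected excess error is at most $\Pr(\hat\theta\text{ wrong})$, and at least a positive constant times $\Pr(\hat\theta\text{ strictly wrong})$. By the method of types [15], there are polynomially many empirical pairs $z$, and each has probability $\exp(-nD_r(z,p)+O(\log n))$.

Suppose that empirical pairs $z_n$ converge to $z$ and that their estimates converge to $\theta$. By lower semicontinuity, $D_r(z,q_\theta)\le D_r(z,q_{\theta'})$ for every positive $\theta'$. By approximation this holds for every $\theta'$, so $\theta$ is a minimizer for $z$. The wrong parameters form a closed set and the strictly wrong ones an open set. Both bounds now follow by compactness.

For the last claim, let $P$ have a fit that is wrong at $x$, and put $c=c^*(x)$. It suffices to approximate $P$ by distributions all of whose fits are strictly wrong.

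Suppose first that every class-table cell containing $(c,x)$ has positive mass. Add a small mass at $(1-c,x)$ and normalize. All relevant rows then have positive mass, $g(c,x)$ strictly decreases, and $g(1-c,x)$ does not decrease.

Suppose instead that one such cell is empty. Add mass $s^{k+3}$ to each of its points and mass $s$ to each other point, and normalize. Then $g(c,x)=O(s^{k+2})$, while $g(1-c,x)$ is at least a constant times $s^{k+1}$. Let $s\to0$. □

Define
$$b(p,q)=-\log\sum\sqrt{pq},\qquad H^2(p,q)=\sum(\sqrt p-\sqrt q)^2,\qquad h=\min_{\theta\text{ wrong}}H^2(p,q_\theta).$$
A positive distribution determines its tables, so $h>0$.

**Lemma 2:**

(a) $I_r^-\ge\min_{\theta\text{ wrong}}\big[b(p,q_\theta)+r\,b(p_X,q_{\theta,X})\big]\ge h/2$.

(b) If all entries of $\theta_\top$ are at least $\eta$, then $I_0\le\big(2+(d+1)\log(1/\eta)\big)h$.

(c) Suppose that an event $E$ contains the cell of some point $(c^*(x),x)$ in the table of a child of $C$. Then $I_0\le2p(E)$.

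*Proof.* (a) If $\theta$ is a minimizer for $z$, then $2D_r(z,p)\ge D_r(z,p)+D_r(z,q_\theta)$. Jensen's inequality gives $\mathrm{KL}(P\|p)+\mathrm{KL}(P\|q)\ge2b(p,q)$, and likewise for $Q$. Also $b\ge H^2/2$.

(b) Each $\theta$ is a fit of $q_\theta$, so $I_0\le\mathrm{KL}(q_\theta\|p)$ for wrong $\theta$. Now use $p\ge\eta^{d+1}$ and the inequality $\mathrm{KL}(q\|p)\le(2+\log\max(q/p))H^2(p,q)$ of [16].

(c) The distribution $p(\cdot|E^c)$ has a fit with $g(c^*(x),x)=0$. If $p(E)\le1/2$, this gives $I_0\le-\log(1-p(E))\le2p(E)$. Taking for $E$ the least likely value of the child shows that $I_0\le1$, which covers the case $p(E)>1/2$. □

### B. Example: one expert and two annotators

**Example 1:** Take two equally likely classes and a Naive Bayes structure with binary features $V,U,Y$. The annotators $U$ and $Y$ each misreport the class with a small probability $\varepsilon$. The expert $V$ misreports it with probability $\eta=e^{-1/\varepsilon}$, so the Bayes classifier follows $V$. For every fixed $r>0$, as $\varepsilon\to0$,
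$$I_0(p)=\Theta(\varepsilon),\qquad I_r(p)=\Theta(\varepsilon^2).\tag{3}$$

We prove (3) in Section III-B. The mechanism is as follows. A fitted classifier overrules the expert once it believes that the expert errs at a rate of about $\varepsilon^2$. A supervised learner can reach this belief only by seeing that many actual errors of the expert, which is very unlikely. A semi-supervised learner reaches it if the unlabeled set merely has too many cases in which both annotators contradict the expert. An excess by a constant factor suffices, and it has probability $e^{-O(\varepsilon^2n)}$.

## III. The effect of the network structure

As in [1], a structure is *diagnostic* if $C$ has no descendants.

**Definition 1:** A structure is

- *essentially diagnostic* if each child of $C$ is adjacent to all other neighbors of $C$, and each other parent of a child is adjacent to $C$;
- *tabular* if it is not essentially diagnostic and some child $Y$ has $\mathrm{Pa}(Y)=\{C\}\cup(B\setminus\{Y\})$;
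- *factored* otherwise.

Two structures are Markov equivalent exactly when they have the same skeleton and v-structures [17]. Hence the first condition says that $S$ is equivalent to a diagnostic structure, obtained by reversing the arcs out of $C$. The smallest tabular structure is $C\to X_2\leftarrow X_1$. Naive Bayes with $d\ge2$ and TAN with $d\ge3$ are factored.

Let $\Lambda(\eta)$ be the supremum of $I_0(p)/I_r(p)$ over the regular $p$ whose entries are all at least $\eta$.

**Theorem 1:** Fix the structure, the alphabets and any $r>0$.

(a) If $S$ is essentially diagnostic, then $I_r(p)=I_0(p)$ for every regular $p$.

(b) If $S$ is tabular, then for all small $\eta$,
$$1<\Lambda(\eta)\le576(k+1)^2.$$

(c) If $S$ is factored, there is $\kappa>0$ such that for all small $\eta$,
$$\kappa\log(1/\eta)\le\Lambda(\eta)\le4+2(d+1)\log(1/\eta).$$

In the proofs, $\kappa$ denotes positive constants that may change from line to line. These and the constants in $O(\cdot)$ depend only on $S$, the alphabets and $r$.

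### A. Essentially diagnostic structures

*Proof of (a).* In the equivalent diagnostic structure, $q(c|x_B)$ is unrestricted and varies independently of $q_X$. So for every $r\ge0$, each minimizer has $q(c|x_B)=P(c|x_B)$ whenever $P(x_B)>0$.

Let $J$ be the minimum of $\mathrm{KL}(P\|p)$ over the $P$ that satisfy
$$P(c^*(x),x_B)\le P(1-c^*(x),x_B)\quad\text{for some }x.$$
A wrong minimizer forces this condition, so $I_r^-\ge J$. Any such $P$ is a limit of positive distributions that satisfy the condition strictly. Pairing these with $Q=p_X$ gives $I_r^+\le J$. □

### B. Factored structures

*Proof of (c) and of (3).* The upper bound in (c) follows from Lemma 2(a,b). For the lower bound, put $\varepsilon=1/\log(1/\eta)$. We construct $p$ with $I_0\ge\kappa\varepsilon$ and $I_r^+=O(\varepsilon^2)$.

*The distribution.* Let $Y$ be the last child of $C$. All other members of $B\cup\{C\}$ precede $Y$, so $Y$ occurs in no class table but its own. Since $S$ is factored, some $U\in B\setminus\{Y\}$ is not a parent of $Y$. Thus **no class table involves both $U$ and $Y$**. Choose $U$ adjacent to $C$ if possible. Together with the example, there are four cases.

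0. The setting is that of Example 1, with $Y$ ordered last.
1. $U$ is a parent of $C$.
2. $U$ is a child of $C$.
3. $U$ is not adjacent to $C$ and is a parent of a child $V\ne Y$. By the choice of $U$, we then have $V\in\mathrm{Pa}(Y)$.

Call one value of each feature "1". When we specify only its probability, the other values share the remainder equally. Let $\zeta=(M-1)\eta$, where $M$ is the largest alphabet size.

In Case 0, $p$ is already given. In Cases 1–3, $U$ and $Y$ each equal 1 with probability $\varepsilon$, whatever their parents. In Cases 1 and 2, $C=1$ with probability $\zeta$, whatever its parents. In Case 3, $C$ is uniform, and the indicator of $\{V=1\}$ differs from $C$ with probability $\zeta$. All remaining tables are uniform.

For small $\eta$, $p$ is regular and its entries are at least $\eta$. The Bayes class is 0 in Cases 1 and 2, and is the indicator of $\{V=1\}$ in Cases 0 and 3. In every case $p(C\ne c^*(X))=\zeta$.

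*The supervised exponent.* Let $P$ have a fit $\theta$ that is wrong at $x$, and put $c=c^*(x)$. Let $j\in\{1,2\}$ be the number of children of $C$ among $U,Y$. Let $N$ denote $C$ in Cases 1 and 2, and $V$ in Cases 0 and 3. The construction gives three facts.

- Each cell and row of a class table that contains $(c,x)$ has $p$-probability at least $\kappa\varepsilon$.
- $g_{\theta_\top}(c,x)\ge\kappa\varepsilon^j$.
- The row of $N$ that contains $(1-c,x)$ has $p$-probability at least $\kappa\varepsilon^{2-j}$.

If $P$ and $p$ differ by more than a factor 2 on one of these cells or rows, then (2) gives $\mathrm{KL}(P\|p)\ge\kappa\varepsilon$.

Otherwise $g_\theta(1-c,x)\ge g_\theta(c,x)\ge\kappa\varepsilon^j$, so the entry of $N$ at $(1-c,x)$ is at least $\kappa\varepsilon^j$. Multiplying by the mass of its row shows that its cell has $P$-mass at least $\kappa\varepsilon^2$. That cell lies inside $\{C\ne c^*(X)\}$. Since $\log(1/\zeta)=1/\varepsilon-O(1)$, inequality (2) gives
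$$\mathrm{KL}(P\|p)\ge\kappa\varepsilon^2\Big(\log\frac{\kappa\varepsilon^2}{\zeta}-1\Big)\ge\frac{\kappa\varepsilon}{2}.$$
Hence $I_0\ge\kappa\varepsilon$ in either event.

*A misleading training set.* Let $p^0$ be $p$ conditioned on $\{C=c^*(X)\}$. It is the member of the model obtained by setting $\zeta=0$. Put
$$A=16e^{2+4/r},\qquad t=A\varepsilon^2,\qquad G=\{U=Y=1,\ c^*(X)=0\}.$$
Define another member $q^\circ$ by changing the following entries of $p^0$, for all values of the parents not shown.

| Case | Changed entries |
|---|---|
| 0 | $\theta(V=0\mid C=1)=2t$ |
| 1 | $\theta(C=1\mid U=1)=A\varepsilon$ and $\theta(Y=1\mid C=1)=1$ |
| 2 | $\theta(C=1)=t$ and $\theta(U=1\mid C=1)=\theta(Y=1\mid C=1)=1$ |
| 3 | $\theta(V\ne1\mid C=1,U=1)=2A\varepsilon$ and $\theta(Y=1\mid C=1,V\ne1)=1$ |

In each case $q^\circ=p^0-\mu+\nu$. Here $\mu$ and $\nu$ are nonnegative measures of mass $t$, and $\nu$ lies outside the support of $p^0$. For small $\varepsilon$,
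$$\mu\le p^0/2,\qquad \nu_X\le2A\,p^0_X,\qquad \nu_X(G)\ge t/2.\tag{4}$$
Indeed, $\mu\le2A\varepsilon p^0$ in all cases. In Cases 1–3, $\nu_X=t\,p_X^0(\cdot|G)$ and $p^0(G)\ge\varepsilon^2/2$. In Case 0, $p_X^0\ge\varepsilon^2/2$ everywhere and $\nu_X(G)=t(1-\varepsilon)^2$.

Take $z=(P,Q)=(p^0,q^\circ_X)$. We have $p\ge(1-\zeta)p^0$, and $\mathrm{KL}(Q\|p_X^0)$ is at most the corresponding $\chi^2$ divergence. Therefore (4) gives
$$D_r(z,p)\le-(1+r)\log(1-\zeta)+r(2A+\tfrac12)t=O(\varepsilon^2).\tag{5}$$

*Every minimizer is strictly wrong.* Let $\theta$ be a minimizer for $z$, and write $q=q_\theta$. Using (4) and $-\log(1-u)\le2u$ for $0\le u\le1/2$, we get
$$\mathrm{KL}(p^0\|q)+r\,\mathrm{KL}(Q\|q_X)\le D_r(z,q^\circ)=\mathrm{KL}(p^0\|q^\circ)\le2t.\tag{6}$$
Since $p^0(C=0,U=1)\le\varepsilon$ and $t=O(\varepsilon^2)$, inequality (2) forces $q(C=0,U=1)\le2\varepsilon$.

Consider a row of $Y$ that meets $\{C=0,\ c^*(X)=0\}$. It has $p^0$-probability at least $\kappa$, because $U\notin\mathrm{Pa}(Y)$. Under $p^0$, its entry for $Y=1$ is $\varepsilon$. The chain rule for divergence, with (2) and (6), forces the corresponding entry of $\theta$ to be at most $2\varepsilon$.

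The event $\{C=0,\ U=1,\ c^*(X)=0\}$ is determined by predecessors of $Y$. So the two bounds multiply, and $q(C=0,G)\le4\varepsilon^2$. If $\theta$ were not strictly wrong, we would have $q_X(G)\le8\varepsilon^2$. But $Q(G)\ge t/2$, so (2) would give
$$r\,\mathrm{KL}(Q\|q_X)\ge\frac{rt}{2}\Big(\log\frac{A}{16}-1\Big)>2t,$$
contradicting (6). By (5), $I_r^+=O(\varepsilon^2)$. This proves (c).

In Example 1, Lemma 2(c) with $E=\{C=0,U=1\}$ gives $I_0\le\varepsilon$. The upper bound in (c) gives $I_r\ge\kappa\varepsilon^2$. This completes (3). □

### C. Tabular structures

Write $\mathrm{Pa}(Y)=\{C\}\cup W$, where $W=B\setminus\{Y\}$.

#### C.1 The loss is bounded

*Proof of the upper bound in (b).* Let $\theta$ be wrong at $x$, with $x_B=(w,y)$ and, by symmetry, $c^*(x)=0$. Write $H^2=H^2(p,q_\theta)$ and $K=2(k+1)$. By Lemma 2(a), it suffices to prove $I_0\le72K^2H^2$. Put
$$a_c=p(c,x_B),\qquad\Delta=a_0-a_1,\qquad\delta=\Delta/a_0.$$

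We use the following operation twice. Change one true entry $u$ to $u'$, in a row of probability $m$, and rescale the rest of that row. The divergence of the new distribution from $p$ is $m$ times a binary divergence, so it is at most
$$\frac{m(u'-u)^2}{u(1-u)}.\tag{7}$$
If the new parameter is wrong, (7) bounds $I_0$.

*Step 1: $I_0\le4\Delta$.* If $\delta\ge1/2$, Lemma 2(c) gives $I_0\le2a_0\le4\Delta$. So let $\delta<1/2$, which implies $a_0,a_1\ge\Delta$. Put $\bar a_c=p(C=c,W=w,Y\ne y)$.

If both $\bar a_c$ are at most $\Delta$, apply Lemma 2(c) to $\{W=w,Y\ne y\}$. If some $\bar a_c$ exceeds $\Delta$, move mass $\Delta$ within the row $(c,w)$ of $Y$ so as to create a tie at $x$. By (7), this costs at most $\Delta^2(1/a_c+1/\bar a_c)\le2\Delta$.

*Step 2: comparison with $H^2$.* Since $q_\theta(0,x_B)\le q_\theta(1,x_B)$,
$$H^2\ge\tfrac12(\sqrt{a_0}-\sqrt{a_1})^2\ge\delta\Delta/8.$$
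If $\delta\ge1/2$, Step 1 now gives $I_0\le64H^2$.

Let $\delta<1/2$. Among the $K$ entries in $g_{\theta_\top}(0,x)$ and $g_{\theta_\top}(1,x)$, some entry $u$ differs from its counterpart $u'$ in $\theta$ by an amount $s\ge u\delta/K$. Otherwise
$$\frac{g_\theta(0,x)}{g_\theta(1,x)}>\frac{a_0}{a_1}\Big(1-\frac\delta K\Big)^K\ge1,$$
and $\theta$ would not be wrong at $x$.

Let $m$ be the $p$-probability of the row of $u$. Then $mu\ge a_1\ge a_0/2$. Keep only the contributions to $H^2$ from the cell of $u$ and from the rest of its row. Their sum is at least the squared distance from $\sqrt m(\sqrt u,\sqrt{1-u})$ to the line spanned by $(\sqrt{u'},\sqrt{1-u'})$. Thus
$$H^2\ge m\Big(\sqrt{u(1-u')}-\sqrt{u'(1-u)}\Big)^2\ge\frac{ms^2}{4u(1-u)+2s}\ge\frac{mu\delta^2}{K^2\big(4(1-u)+\delta\big)}.\tag{8}$$

If $1-u<2\delta$, then (8) gives $H^2\ge\Delta/(18K^2)$, and Step 1 finishes the proof.

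If $1-u\ge2\delta$, replace $u$ by $u(1-\delta)$ when it belongs to class 0, and by $u/(1-\delta)$ when it belongs to class 1. The change is at most $2\delta u\le1-u$, so it is feasible, and the new parameter is wrong. By (7) and (8),
$$I_0\le\frac{4mu\delta^2}{1-u}\le18K^2H^2.\qquad\square$$

#### C.2 Some loss always occurs

We construct a rare pattern that the supervised learner misclassifies essentially only by never seeing it. The semi-supervised learner can misclassify it after seeing it, with correct labels only, in a positive fraction of the sample.

*Proof of the lower bound in (b).* Fix an event $F=\{W=w^*,Y=y^*\}$. For small $s,t\ge0$, define $p^{s,t}$ in the model as follows.

- The class equals 0 with probability $1/3$, whatever its parents.
- All features other than $Y$ have uniform tables, and $Y$ is uniform when $W\ne w^*$.
- When $W=w^*$, the entries for $y^*$ are chosen so that $p^{s,t}(0,F)=s$ and $p^{s,t}(1,F)=t$. The other values of $Y$ share the remainder equally.

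This family is affine in $(s,t)$, and $\bar p=p^{0,0}$ is positive off $F$. The true distribution will be $p^{\varepsilon,t}$ with $0<t\ll\varepsilon\ll1$. Its Bayes class is 0 on $F$ and 1 elsewhere.

*The supervised exponent exceeds $\varepsilon$ for small $t$.* If not, let $t\to0$ along a sequence of exceptions. Compactness and lower semicontinuity yield a $P$ with a wrong fit and $\mathrm{KL}(P\|p^{\varepsilon,0})\le\varepsilon$.

By Pinsker's inequality, $P=\bar p+O(\sqrt\varepsilon)$. All rows of class tables have positive mass under $\bar p$, so the fitted class tables are close to those of $\bar p$. The fit can therefore be wrong only on $F$. Finite divergence gives $P(1,F)=0$, so being wrong there requires $P(0,F)=0$ as well. Then $\mathrm{KL}(P\|p^{\varepsilon,0})\ge-\log(1-\varepsilon)>\varepsilon$, a contradiction.

*A more probable training set.* Let $\gamma\in(0,1]$ be chosen later. The constants below do not depend on it. Put
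$$\tau=\gamma\varepsilon^2,\qquad\rho=\frac{\tau+r\varepsilon}{1+r},\qquad q^\circ=p^{\rho/4,\,3\rho/4},$$
and define $z=(P,Q)$ by
$$P=(1-\tau)\,q^\circ(\cdot|F^c)+\tau\,q^\circ(\cdot|C=0,F),\qquad P_X+rQ=(1+r)q_X^\circ.$$
Off $F$, $P$ and $Q$ are within $O(\varepsilon)$ of $\bar p$ and $\bar p_X$. On $F$, $Q$ coincides with $p_X^{\varepsilon,0}$. In particular, $Q$ is a distribution.

Write each divergence as a sum of terms $\alpha\log(\alpha/\beta)-\alpha+\beta$. The terms off $F$ are $O(\varepsilon^2)$, so
$$D_r(z,p^{\varepsilon,0})=\tau\log\frac\tau\varepsilon-\tau+\varepsilon+O(\varepsilon^2)=\varepsilon-\gamma\varepsilon^2\log\frac1\varepsilon+O(\varepsilon^2).\tag{9}$$
For fixed $\gamma$ and small $\varepsilon$, this is less than $\varepsilon$. By continuity, $D_r(z,p^{\varepsilon,t})<\varepsilon$ for small $t$. It remains to show that every minimizer for $z$ is strictly wrong.

*Location of the minimizers.* Up to a term that does not depend on $q$, $D_r(z,q)$ equals
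$$(1+r)\,\mathrm{KL}(q_X^\circ\|q_X)+\sum_xP(x)\,\mathrm{KL}\big(P(\cdot|x)\|q(\cdot|x)\big).$$
At $q^\circ$ this expression is $\tau\log4$. Let $q$ come from a minimizer, and put $\xi=\sqrt\gamma\,\varepsilon$. Pinsker's inequality gives
$$q_X=q_X^\circ+O(\xi),\qquad q(c,x)=q^\circ(c,x)+O(\xi)\quad(x\notin F).\tag{10}$$
Suppose that the minimizer is not strictly wrong. Then $q(0,x)\ge q(1,x)$ on $F$, whereas $q^\circ(0|x)=1/4$ there. For small $\gamma$, it follows that
$$q(0,x)\ge q^\circ(0,x)+\kappa\varepsilon,\qquad q(1,x)\le q^\circ(1,x)\quad(x\in F).\tag{11}$$

*This violates an independence of the model.* Since $S$ is not essentially diagnostic, either a child of $C$ is nonadjacent to another neighbor of $C$, or $C$ is nonadjacent to another parent of a child. Call the nonadjacent pair $U,V$, with $V$ the later one. Neither is $Y$, so both lie in $W\cup\{C\}$. In the first situation $V$ is a child of $C$. So in both situations,
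$$C\in\{U,V\}\cup\mathrm{Pa}(V),\qquad Y\notin\{U,V\}\cup\mathrm{Pa}(V).$$

Fix a point $\omega=(0,x^*)$ with $x^*\in F$. Split the event that $\mathrm{Pa}(V)$ agrees with $\omega$ into four events $E_{ij}$. Here $i=1$ if $U$ agrees with $\omega$, and $j=1$ if $V$ does; the indices are 0 otherwise. These events do not involve $Y$, so each has $q^\circ$-probability at least $\kappa$. Every distribution in the model makes $V$ independent of $U$ given $\mathrm{Pa}(V)$. Hence both $q$ and $q^\circ$ satisfy
$$q(E_{11})q(E_{00})-q(E_{10})q(E_{01})=0.\tag{12}$$

Now pass from $q^\circ$ to $q$, using (10) and (11).

- $E_{11}$ contains $\omega$ and lies in $\{C=0\}$, so it gains at least $\kappa\varepsilon-O(\xi)$.
- $E_{00}$ misses $F$, because one of $U,V$ lies in $W$. So it changes by $O(\xi)$.
- $E_{10}$ and $E_{01}$ contain no point $(0,x)$ with $x\in F$, so each gains at most $O(\xi)$.

The left side of (12) therefore increases by at least $\kappa\varepsilon-O(\sqrt\gamma\,\varepsilon)$. This is positive for small $\gamma$, a contradiction.

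Choosing $\gamma$, then $\varepsilon$, then $t$, we obtain a regular distribution with $I_r^+<\varepsilon<I_0$. □

### D. Short summary

- The only structures for which unlabeled data never lower the exponent are those for which they never change it.
- Each degradation above was proved in the form $I_r^+<I_0$. By Lemma 1, adding the unlabeled data increases the expected error for **all** large $n$, and the ratio of the excess errors grows exponentially.
- Degradation holds on open sets of parameters. Near a regular $p$ the Bayes classifier is constant, so $I_0$ is continuous and $I_r^+$ is upper semicontinuous.

## IV. Recovering the value of the unlabeled data

In this section $C$ has at least one child. Let $p^\sigma(c,x)=p(1-c,x)$. Call $p$ *identifiable* if $p$ and $p^\sigma$ are the only members of the model with marginal $p_X$. By Kruskal's theorem [18], this holds for two-class Naive Bayes with three features whose class-conditional laws differ. In particular it holds in Example 1.

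Let $\mathcal T$ be the set of distributions $P$ that have a fit with a tie at some $x$. Define
$$\Phi(\theta)=\min_{P\in\mathcal T}\mathrm{KL}(P\|q_\theta).$$
The set $\mathcal T$ is compact. It contains every point mass, since an unseen value of a child can be given entry zero in all rows. So $\Phi$ is finite. It is lower semicontinuous by compactness, and upper semicontinuous as one sees by holding a minimizing $P$ fixed.

The *modified rule* is the plug-in classifier of a maximizer of
$$L(\theta)+n\,\Phi(\theta).\tag{13}$$
The idea of offsetting each hypothesis by a target exponent comes from the competitive approach to testing of Feder and Merhav [19] and Levitan and Merhav [20]. Here the target is the supervised exponent. Loog [21] gives a different safe estimator, whose guarantee concerns the likelihood on the training set.

**Theorem 2:**

(a) If $p$ is identifiable, then maximum likelihood satisfies
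$$\liminf_{r\to\infty}I_r(p)\ge b(p,p^\sigma)>I_0(p).$$

(b) For every $r>0$, the exponent of the modified rule is at least $I_0(p)$ for every regular $p$. It is strictly larger if $p$ is identifiable.

The quantity $b(p,p^\sigma)$ is the exponent of Castelli and Cover [10]. Part (a) shows that in Example 1 the exponent is not monotone in $r$: it falls below its supervised value and later rises above it.

*Proof of (a).* Let $r\to\infty$ in Lemma 2(a). Along any sequence on which the minima stay bounded, the minimizers accumulate at a wrong $\theta$ with $q_{\theta,X}=p_X$. Identifiability gives $q_\theta=p^\sigma$, which proves the first inequality.

For the second, let $R(c,x)\propto\sqrt{p(0,x)p(1,x)}$. Then $\mathrm{KL}(R\|p)=b(p,p^\sigma)$, and the fit of $R$ has a tie at every $x$. So $I_0\le b(p,p^\sigma)$.

For positive $P$, let $\ell_x(P)=\log(g(0,x)/g(1,x))$, evaluated at the fit of $P$. If equality held, $R$ would minimize $\mathrm{KL}(\cdot\|p)$ on every set $\{\ell_x=0\}$. Since $R\ne p$, the differential of this divergence at $R$ is nonzero. By Lagrange's condition, all the differentials $d\ell_x$ at $R$ would be multiples of it.

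Take $x,x'$ that differ only in the values $y,y'$ of the last child $Y$. Increasing the weight of class 0 in $R$ raises $\ell_x$ and $\ell_{x'}$ at the same positive rate. Next, change the conditional law of $Y$ given all its predecessors, moving mass from $y'$ to $y$ whenever $C=0$. No other class table changes, so $\ell_x$ rises and $\ell_{x'}$ falls, both at nonzero rates. The two differentials are thus linearly independent, a contradiction. □

*Proof of (b).* We first prove the following claim.

*If $P\notin\mathcal T$ and $\mathrm{KL}(P\|q_\theta)\le\Phi(\theta)$, then $\theta$ and all fits of $P$ have no ties and define the same classifier.*

Let $P_s=(1-s)q_\theta+sP$ for $s\in[0,1]$. Either this path is constant, or convexity gives $\mathrm{KL}(P_s\|q_\theta)<\Phi(\theta)$ for $s<1$. In both cases it avoids $\mathcal T$. The set of pairs $(s,\theta')$ with $\theta'$ a fit of $P_s$ is compact and has nonempty convex fibers over $[0,1]$. It is therefore connected. It contains $(0,\theta)$, and no function $g_{\theta'}(0,x)-g_{\theta'}(1,x)$ vanishes on it. This proves the claim.

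Since $\Phi$ is continuous, the proof of the lower bound in Lemma 1 applies to (13). The exponent is at least the minimum of $D_r(z,p)$ over the compact set of $z$ for which $D_r(z,q_\theta)-\Phi(\theta)$ has a wrong minimizer.

Take such a $z=(P,Q)$ and such a minimizer $\theta$, and suppose that $D_r(z,p)\le I_0$. A fit with a tie is wrong, so $I_0\le\Phi(\theta_\top)$. Thus
$$D_r(z,q_\theta)-\Phi(\theta)\le D_r(z,p)-\Phi(\theta_\top)\le0.\tag{14}$$
If $P\notin\mathcal T$, the claim applies to both $\theta$ and $\theta_\top$, and $\theta$ cannot be wrong. So $P\in\mathcal T$, which gives
$$\mathrm{KL}(P\|p)\ge I_0,\qquad\mathrm{KL}(P\|q_\theta)\ge\Phi(\theta).$$
It follows that $D_r(z,p)=I_0$ and $Q=p_X=q_{\theta,X}$. The first equality shows that the exponent is at least $I_0$.

If $p$ is identifiable, then $q_\theta=p^\sigma$, and $\Phi(\theta)=\Phi(\theta_\top)$ by symmetry. Then (14) gives
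$$2b(p,p^\sigma)\le\mathrm{KL}(P\|p)+\mathrm{KL}(P\|p^\sigma)\le2I_0,$$
contradicting (a). So the minimum over the compact set is strictly greater than $I_0$. □

## V. Summary and Discussion

We have established three things.

1. A correct model does not ensure that unlabeled data help a maximum likelihood classifier, even asymptotically. A balanced, identifiable Naive Bayes model with three binary features can lose an arbitrarily large factor in its exponent.
2. For two classes, the graph determines the worst case. The loss is absent for essentially diagnostic structures, present but bounded for tabular ones, and of order $\log(1/\eta)$ for all others.
3. The loss is a property of the estimator. Adding $n\Phi$ to the log-likelihood removes it, and gives a strict gain under identifiability.

This degradation differs from the one studied in [1]. There the limiting error rises. Here both classifiers reach the Bayes error, and the comparison is between exponentially small probabilities of learning a wrong classifier. Theorem 1 also shows that, for a fixed structure, a large loss requires very small table entries. Our results concern global or nearly global maximizers, and they do not describe the local maxima that EM may return.

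Several questions remain open.

- What is the best constant for tabular structures, and must it depend on the number of children?
- Does the same trichotomy hold with more than two classes?
- We give no efficient algorithm for (13). Does some efficiently computable rule have the same guarantee?

## References

[1] I. Cohen, F. G. Cozman, N. Sebe, M. C. Cirelo, and T. S. Huang, "Semi-supervised learning of classifiers: Theory, algorithms for Bayesian network classifiers and application to human-computer interaction." Journal version in *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 26, 2004.

[2] T. Yang and C. E. Priebe, "The effect of model misspecification on semi-supervised classification," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 33, 2011.

[3] P. Fox-Roberts and E. Rosten, "Unbiased generative semi-supervised learning," *Journal of Machine Learning Research*, vol. 15, 2014.

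[4] B. Shahshahani and D. Landgrebe, "The effect of unlabeled samples in reducing the small sample size problem and mitigating the Hughes phenomenon," *IEEE Trans. Geoscience and Remote Sensing*, vol. 32, 1994.

[5] T. Zhang and F. Oles, "A probability analysis on the value of unlabeled data for classification problems," in *ICML*, 2000.

[6] J. V. Dillon, K. Balasubramanian, and G. Lebanon, "Asymptotic analysis of generative semi-supervised learning," in *ICML*, 2010.

[7] A. Mey and M. Loog, "Improvability through semi-supervised learning: A survey of theoretical results," arXiv:1908.09574, 2019.

[8] M. Sellke and S. Yin, "On learning-curve monotonicity for maximum likelihood estimators," arXiv:2512.10220, 2025.

[9] N. Glick, "Sample-based multinomial classification," *Biometrics*, vol. 29, 1973.

[10] V. Castelli and T. M. Cover, "On the exponential value of labeled samples," *Pattern Recognition Letters*, vol. 16, 1995.

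[11] M. Seeger, "Learning with labeled and unlabeled data," tech. rep., University of Edinburgh, 2000.

[12] B. Schölkopf, D. Janzing, J. Peters, E. Sgouritsa, K. Zhang, and J. Mooij, "On causal and anticausal learning," in *ICML*, 2012.

[13] A. D. M. Kester and W. C. M. Kallenberg, "Large deviations of estimators," *Annals of Statistics*, vol. 14, 1986.

[14] O. Zeitouni, J. Ziv, and N. Merhav, "When is the generalized likelihood ratio test optimal?," *IEEE Trans. Information Theory*, vol. 38, 1992.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., ch. 11. Wiley, 2006.

[16] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, 1998.

[17] T. Verma and J. Pearl, "Equivalence and synthesis of causal models," in *UAI*, 1990.

[18] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra and its Applications*, vol. 18, 1977.

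[19] M. Feder and N. Merhav, "Universal composite hypothesis testing: A competitive minimax approach," *IEEE Trans. Information Theory*, vol. 48, 2002.

[20] E. Levitan and N. Merhav, "A competitive Neyman–Pearson approach to universal hypothesis testing with applications," *IEEE Trans. Information Theory*, vol. 48, 2002.

[21] M. Loog, "Contrastive pessimistic likelihood estimation for semi-supervised classification," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 38, 2016.
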